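# The Price of Searching the Environment When Optimizing Risk Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of $\rho[F(x,W)]$ over finitely many decisions $x$. The black box $F$ is bounded and can be evaluated at any chosen $(x,w)$, with Gaussian noise of known variance. The environmental variable $W$ is non-atomic, and no smoothness is assumed. Our benchmark is the number $T^*$ of evaluations needed by the best correct procedure designed with knowledge of $\rho$ and of each decision's loss distribution. We determine, up to logarithms, the price of lacking that knowledge.

Suppose that $\rho$ respects second-order stochastic dominance, as CVaR and all law-invariant convex risk measures do, and that the losses lie in the lower half of their known range. Then one algorithm uses $T^*\,\mathrm{polylog}(T^*)$ evaluations on every instance. For an arbitrary law-invariant $\rho$, including VaR, and a fixed positive noise level, $(T^*)^{3/2}\,\mathrm{polylog}(T^*)$ evaluations suffice. The exponent $3/2$ cannot be lowered uniformly over objectives, even over those that depart from risk aversion by an arbitrarily small fixed amount.

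## 1 Introduction

A simulator lets its user choose the environment $w$ along with the decision $x$. Cakmak, Astudillo, Frazier and Zhou [1] built Bayesian optimization (BO) algorithms for Value-at-Risk (VaR) and Conditional Value-at-Risk (CVaR) on this ability. They argued that few environments matter for a risk measure, and that an algorithm can learn to concentrate on them. We ask how much this learning has to cost.

As an example, suppose that a rare set of environments shares one large loss. Evaluations at random $w$ seldom land in this set, whereas a procedure that has found a few of its members can spend most of its budget on them. If the tail losses are spread out, it needs many different tail environments instead. The right balance between finding environments and replicating them depends on the unknown loss distribution, at every resolution.

We therefore compare a black-box algorithm with the best procedure *tailored to the true loss distributions*. That procedure knows which losses matter, how rare they are and how finely to resolve them. It is not told where in the space of environments they occur. Both must be correct for every bounded $F$. In the setting of Section 3, our contributions are as follows.

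- For every risk-averse objective, one algorithm matches the tailored cost $T^*$ up to logarithms, provided the losses lie in the lower half of their range (Theorem 1). Its rule for choosing $w$ does not depend on $\rho$.
- The reason is structural. The algorithm's whole confidence set lies, in the increasing convex order, between two distributions that no adaptive experiment with a logarithmically smaller budget can tell from the truth (Proposition 1).
- With a fixed positive noise level, about $m^{3/2}$ evaluations suffice to predict the outcome distribution of every adaptive experiment of size $m$. Hence every law-invariant objective can be optimized with about $(T^*)^{3/2}$ evaluations (Theorem 2).
- Along the standard scale between second- and first-order stochastic dominance, the optimal exponent jumps from $1$ to $3/2$ as soon as one leaves second order (Theorem 3).

Section 2 reviews earlier work, and Section 3 states the problem. Section 4 introduces the statistical model. Section 5 presents the algorithms, Section 6 the lower bound, and Section 7 concludes. All proofs are in the supplement.

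## 2 Background

### 2.1 Bayesian optimization and nested simulation

Regret bounds for BO of risk measures [2, 3] assume a kernel model for $F$. They do not compare an algorithm with the best one for a given instance. In nested simulation [4], adaptive replication and screening of scenarios are well established [5, 6, 7]. Multilevel methods estimate VaR and CVaR at nearly the Monte Carlo rate under regularity conditions [8].

The closest work concerns infinite-armed bandits. Wang et al. [9] give worst-case complexities for the mean, median, trimmed mean and maximum, and [10] studies minimax costs for convex penalties. Lau et al. [11] select the group with the best quantile. They prove a worst-case lower bound and leave instance-dependent lower bounds open. Agrawal et al. [12] obtain instance optimality for tail-risk measures from exact loss samples, as the error probability tends to zero. Lee and Valiant [13] solve the estimation of the proportion in a mixture of two separated types of coins. To our knowledge, no published result gives instance optimality with noisy evaluations for all risk-averse objectives, or identifies where it fails.

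We borrow several tools:

- Our first sampler is a version of Hyperband [14], combined with multilevel differences [8].
- The second resamples within bins, like the weighted ensemble method [15].
- Decomposing information environment by environment follows [13].
- The benchmark is analogous to order-oblivious instance optimality [16].
- The two extremal laws are in the spirit of least favorable pairs [17].
- Codes of large dual distance are a standard source of query lower bounds [18].

### 2.2 Risk measures

An *objective* is any real function $\rho$ of a probability law on $[0,1]$. For a law $\nu$, write
$$S_\nu(t)=\nu((t,\infty)),\qquad \Psi_\nu(t)=\mathbb E_\nu(Y-t)_+=\int_t^\infty S_\nu .$$
We write $\nu\preceq\nu'$ if $\Psi_\nu\le\Psi_{\nu'}$ on $[0,1]$. This is the increasing convex order, the form of second-order stochastic dominance that applies to losses.

We call $\rho$ *risk-averse* if $\nu\preceq\nu'$ implies $\rho(\nu)\le\rho(\nu')$. Examples are
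$$\mathrm{CVaR}_\alpha(\nu)=\min_t\{t+\Psi_\nu(t)/(1-\alpha)\},$$
expectations of increasing convex disutilities, and all law-invariant convex risk measures [19]. We require neither convexity nor continuity of $\rho$. VaR is not risk-averse in this sense.

For $G\ge1$, let $\mathcal U_G$ consist of the absolutely continuous $\varphi$ with $0\le\varphi'(y)\le G\varphi'(z)$ for $y\le z$. These classes generate the orders between second- and first-order dominance [20]. We call $\rho$ *$G$-averse* if $\rho(\nu)\le\rho(\nu')$ whenever $\mathbb E_\nu\varphi\le\mathbb E_{\nu'}\varphi$ for all $\varphi\in\mathcal U_G$. The case $G=1$ is risk aversion, and the class of objectives grows with $G$.

## 3 Problem setup

We consider
$$\min_{x\in\mathcal X}\rho(\mu_x),\qquad \mu_x=\text{the law of }F(x,W).$$
Here $2\le|\mathcal X|<\infty$, the variable $W$ has a known non-atomic law on a Borel set $\mathcal W\subseteq\mathbb R^d$, and $F:\mathcal X\times\mathcal W\to[0,1]$ is measurable. An evaluation at a chosen $(x,w)$ returns $F(x,w)$ plus independent $N(0,\sigma^2)$ noise, with $\sigma\in[0,1]$ known.

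A *procedure* chooses evaluations adaptively, possibly at random, and may stop and name a decision. It is *$\gamma$-correct* if, for every $F$, the probability that it names a decision that is not the unique minimizer is at most $\gamma$. Throughout, $\gamma\in(0,1/2]$.

Given $\rho$ and laws $(\mu_x)$ with a unique minimizer $x^*$, let $T^*$ be the least $T$ with the following property:

> Some $0.1$-correct procedure names $x^*$ within $T$ evaluations with probability at least $0.8$, on every $F$ that has these laws.

The procedure may depend on $\rho$ and on $(\mu_x)$. The cost bounds below concern instances with $T^*<\infty$.

## 4 Statistical model

In the *reservoir model*, the value $F(x,w)$ is drawn independently from $\mu_x$ when $(x,w)$ is first queried, and then stays fixed. Guarantees that hold for all $F$ with given laws pass to this model.

**Lemma 1.** *Fix laws $(\mu_x)$, a procedure with a bounded number of evaluations, and $\zeta>0$. There is a random $F$, every realization of which has laws $(\mu_x)$, whose transcript is within total variation $\zeta$ of the transcript in the reservoir model.*

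For laws $\mu,\nu$ on $[0,1]$, let $d_m(\mu,\nu)$ be the supremum of the total variation distance between transcripts, over adaptive experiments that make at most $m$ evaluations of a single reservoir. This is a pseudometric. Put
$$\mathcal B_m(\mu)=\{\nu:d_m(\mu,\nu)\le1/4\}.$$

**Lemma 2.** *There are integers $m_x\ge1$ with $\sum_xm_x\le20T^*$ such that $\rho(\nu^*)<\rho(\nu)$ for all $x\ne x^*$, all $\nu^*\in\mathcal B_{m_{x^*}}(\mu_{x^*})$ and all $\nu\in\mathcal B_{m_x}(\mu_x)$.*

It is therefore enough to build confidence sets on which $\rho$ ranges no further than it does on these balls.

## 5 The algorithms

We first fix one decision, with loss $Y=F(x,W)\sim\mu$. For $n=2^R\ge2$, set
$$\delta_\ell=\sigma2^{-\ell/2}/32\quad(0\le\ell\le R),\qquad\eta=\delta_R .$$
To *measure* an environment in round $\ell$ is to compute the average $\bar Y_\ell$ of $\Lambda2^\ell$ new evaluations of it. The logarithmic factor $\Lambda$ is specified below. The constants $C_0,C_1,C_2$ are absolute and sufficiently large, and are chosen in that order.

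### 5.1 The racing sampler

Given $m$ and $\gamma$, let $n$ be the least power of two with $n\ge C_2m\Lambda^8$, where $\Lambda=\lceil C_0\log(n/\gamma)\rceil$. For each $N\in\{1,2,4,\dots,n\}$, run the following *bracket*.

1. Draw $N$ new environments from the law of $W$.
2. In rounds $\ell=0,\dots,R$, measure each surviving environment and set $L_\ell=\max_{i\le\ell}(\bar Y_i-\delta_i/2)$.
3. After round $\ell$, keep the $2n2^{-\ell}+2\Lambda$ survivors with the largest $L_\ell$, or all of them if there are fewer.

For a threshold $t\in[-\eta,1]$, define
$$D_0=(L_0-t)_+,\qquad D_\ell=(L_\ell-t)_+-(L_{\ell-1}-t)_+,\qquad b_0=1-t,\qquad b_\ell=\delta_{\ell-1}.$$
Let $N_\ell(t)$ be the size of the largest bracket in which every environment dropped after a round $i<\ell$ had $L_i+\delta_i\le t$. Let $\hat P_\ell$ denote frequencies in that bracket, counting those dropped environments as having $D_\ell=0$. Put $\theta_\ell=2\sqrt{\Lambda/N_\ell(t)}$.

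Write $\Gamma_a(p)=\sin^2(\arcsin\sqrt p+a)$, with the angle clipped to $[0,\pi/2]$. Define
$$\hat\Psi^\pm(t)=\sum_{\ell=0}^R\int_0^{b_\ell}\Gamma_{\pm\theta_\ell}\big(\hat P_\ell(D_\ell>y)\big)\,dy,$$
and return the set of laws on $[0,1]$
$$\mathcal C=\{\nu:\ \hat\Psi^-(t)\le\Psi_\nu(t)\le\hat\Psi^+(t-\eta)\ \text{ for all }t\in[0,1]\}.$$

**Proposition 1.** *The racing sampler uses $O(m\log^{11}(m/\gamma))$ evaluations, and $\mu\in\mathcal C$ on an event of probability at least $1-\gamma$. If $\mu$ is supported on $[0,1/2]$, there are nonrandom laws $\nu^-,\nu^+\in\mathcal B_m(\mu)$ such that, on the same event,*
$$\nu^-\preceq\nu\preceq\nu^+\qquad\text{for all }\nu\in\mathcal C .$$

**Remark.** Neither the sampler nor the event involves $\rho$. One data set serves all risk-averse objectives, including one chosen after seeing the data.

### 5.2 The resampling sampler

Here $\sigma>0$. Let $n$ be the least power of two with $n\ge16m$, and let $\Lambda=\lceil C_0\log(n/(\sigma\gamma))\rceil$.

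1. Draw $\lceil\Lambda^3m/\eta\rceil$ environments and give them equal weights, summing to one.
2. In rounds $\ell=0,\dots,R$, measure every current environment and clip its average to $[0,1]$.
3. After each round $\ell<R$, sort the averages into bins of width $\delta_\ell$. Replace each nonempty bin by $\lceil\Lambda^3(\delta_\ell/\eta)^3\rceil$ independent draws from it, with probabilities proportional to the weights. The draws share the bin's weight equally.

Let $\hat\mu$ be the weighted law of the final averages. Return $\mathcal C=\{\nu:d_m(\hat\mu,\nu)\le1/8\}$.

**Proposition 2.** *For $\sigma>0$, this sampler uses $O(\sigma^{-1}m^{3/2}\log^5(m/(\sigma\gamma)))$ evaluations. For every $\mu$ on $[0,1]$, with probability at least $1-\gamma$, we have $\mu\in\mathcal C\subseteq\mathcal B_m(\mu)$.*

### 5.3 Optimization over decisions

For $m=1,2,4,\dots$, let $\mathcal C(x,m)$ be a sampler's output at decision $x$, with failure probability $\gamma/(2|\mathcal X|m)$. Each set is computed once, when first needed. Run the following steps for $B=|\mathcal X|,2|\mathcal X|,4|\mathcal X|,\dots$.

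1. Set $m(x)=1$ for all $x$. While $\sum_xm(x)\le B$, double $m(x)$ for a decision with the smallest infimum of $\rho$ over $\mathcal C(x,m(x))$. In a tie, prefer an infimum that is attained.
2. Let $\hat x$ have the largest $m(x)$. Call $x\ne\hat x$ *beaten* if every value of $\rho$ on $\mathcal C(x,m(x))$ exceeds every value on $\mathcal C(\hat x,m(\hat x))$.
3. While $\sum_xm(x)\le4B$ and some $x\ne\hat x$ is unbeaten, double $m(x)$ for such an $x$. If all are beaten, stop and name $\hat x$.

**Theorem 1.** *Let $\rho$ be risk-averse and $\sigma\in[0,1]$. With the racing sampler, the procedure is $\gamma$-correct. If all $\mu_x$ are supported on $[0,1/2]$, then with probability at least $1-\gamma$ it names $x^*$ within*
$$C\,T^*\log^{11}(T^*/\gamma)$$
*evaluations, where $C$ is an absolute constant.*

**Theorem 2.** *Let $\rho$ be any objective and $\sigma\in(0,1]$. With the resampling sampler, the procedure is $\gamma$-correct. With probability at least $1-\gamma$ it names $x^*$ within*
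$$C\sigma^{-1}(T^*)^{3/2}\log^5\big(T^*/(\sigma\gamma)\big)$$
*evaluations, where $C$ is an absolute constant.*

## 6 Relaxing risk aversion

One might expect the exponent to rise gradually with $G$. It reaches $3/2$ at once.

**Theorem 3.** *Fix $G>1$ and $\sigma\in(0,1]$. There are $c,C>0$ such that, for every sufficiently large integer $K$, there exist a $G$-averse, translation-equivariant objective $\rho$ and a finite family of pairs $(\mu_1,\mu_2)$, supported on $[0,1/2]$, with the following properties.*

1. *Every pair has $T^*\le CK^2\log^2K$.*
2. *For every $0.1$-correct procedure there is an $F$, with laws in the family, on which the procedure names the minimizer within $cK^3$ evaluations with probability at most $0.2$.*

The objective depends on $K$, and the procedure may know both the objective and the family. Since the constants in Theorems 1 and 2 do not depend on $\rho$, the best exponent that is uniform over $G$-averse objectives is $1$ for $G=1$ and $3/2$ for every $G>1$. We do not claim that $3/2$ is necessary for VaR at a single level.

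## 7 Conclusion

In the model of Section 3, with losses in the lower half of their range, knowing the loss distributions in advance saves a risk-averse optimizer at most logarithmic factors. For general objectives and fixed positive noise, it can save a factor of about $\sqrt{T^*}$, and no more.

The results count evaluations and not computation. We have not optimized the constants or the powers of the logarithm. The benchmark does not exploit smoothness in $w$ or dependence across decisions, so a method that can trust a Gaussian process model may do better. Instance optimality within such a model is a natural next question.

---

# Supplement: Proofs of theoretical results

Outside Section F, the letters $c,C$ denote absolute positive constants that do not depend on $C_1$ or $C_2$. We write $S=S_\mu$, $\Psi=\Psi_\mu$ and $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

Let $q(u)=\inf\{t:S(t)\le u\}$. Then $q(u)>t$ exactly when $S(t)>u$, and $q(U)\sim\mu$ for a uniform *rank* $U$.

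We use the Vapnik–Chervonenkis relative deviation inequalities [21, Theorem 5.1] in the following form. If a class of sets picks out at most $\Pi$ subsets of any $2N$ points, then the empirical law $\hat P$ of $N$ independent draws from $P$ satisfies
$$\Pr\Big(\sup_A\big|\sqrt{\hat P(A)}-\sqrt{P(A)}\big|>\sqrt{\Lambda/N}\Big)\le8\Pi e^{-\Lambda/4}.\tag{1}$$

## A The reservoir model

*Proof of Lemma 1.* By the isomorphism theorem for non-atomic Borel probability spaces [22, Theorem 17.41], we may take $W$ uniform on $[0,1)$. Split this interval into $M$ equal cells. Independently for each $x$, permute the cells uniformly, rotate each cell by an independent uniform amount, and apply the quantile function of $\mu_x$. Every realization has the required laws.

Let $T$ bound the number of evaluations. While distinct queried points lie in distinct cells, their values can be coupled with independent draws, with failure probability at most $T^2/M$. In the reservoir model, the finitely many distinct queried points have a positive minimum distance. So the probability that two of them share a cell tends to zero as $M\to\infty$. ∎

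*Proof of Lemma 2.* Cut off the procedure that defines $T^*$ after $T^*$ evaluations. By Lemma 1, both of its guarantees hold in the reservoir model. Let $T_x$ be its expected number of evaluations at $x$ there, and set $m_x=\lfloor20T_x\rfloor$.

Consider the event that it names $x^*$ using at most $m_{x^*}$ evaluations at $x^*$ and at most $m_x$ at $x$. By Markov's inequality, this event has probability at least $0.7$. Replacing $\mu_{x^*}$ by $\nu^*$, and then $\mu_x$ by $\nu$, lowers the probability by at most $1/4$ each time. It remains above $0.1$, so correctness forces $\rho(\nu^*)<\rho(\nu)$.

If $m_x$ or $m_{x^*}$ were zero, the corresponding ball would contain every law, and we could take $\nu=\nu^*$. Hence all $m_x\ge1$. ∎

## B Indistinguishable perturbations

**Lemma 3.** *Let $\mu,\nu$ be laws on $[0,1]$.*

*(a) If they have a coupling with $|Y-Y'|\le\sigma\vartheta$, then $d_m\le\vartheta\sqrt m$.*

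*(b) We have $d_m\le m\,\mathrm{TV}(\mu,\nu)$ and $d_m\le\sqrt m\,\mathrm{Hel}(\mu,\nu)$.*

*(c) If $S_\nu=\Gamma_a(S_\mu)$ on $[0,1)$ and $0<|a|\le1/4$, then $d_m\le C|a|\sqrt{m\log(1/|a|)}$.*

*Proof.* For (a), the case $\sigma=0$ is trivial. Otherwise reveal $(Y,Y')$ for each environment. Each evaluation then contributes Kullback–Leibler divergence at most $\vartheta^2/2$, and Pinsker's inequality applies. For (b), reveal the losses of the first $m$ environments.

For (c), $\nu$ is the image under $q$ of $\Gamma_a'(u)\,du$, plus an atom of mass $\sin^2a$ at an endpoint. Let $k(\omega)=\sin2\omega$ on $[0,\pi/2]$, and $k=0$ elsewhere. Substituting $u=\sin^2\omega$ gives
$$\mathrm{Hel}^2(\mu,\nu)\le a^2+\int_0^{\pi/2}\big(\sqrt{k(\omega+a)}-\sqrt{k(\omega)}\big)^2d\omega .$$
Since $k$ is 2-Lipschitz, the integrand is at most $\min\{2|a|,4a^2/k(\omega)\}$. Integrate and apply (b). ∎

**Lemma 4 (exchange).** *Let $a,b,e,y,z$ be measurable functions on a measure space with measure $\lambda$, where $0\le e\le a$ and $b\ge0$. Suppose that*
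$$\mu=\int(a\,\mathsf d_y+b\,\mathsf d_z)\,d\lambda,\qquad\nu=\int\big((a-e)\,\mathsf d_y+(b+e)\,\mathsf d_z\big)\,d\lambda$$
*are laws on $[0,1]$, where $\mathsf d_y$ is the point mass at $y$. Suppose that at each point either*
$$e^2(y-z)^2\le\iota\sigma^2ab\qquad\text{or}\qquad2e^2\le\iota ab .$$
*Then $d_m(\mu,\nu)\le\sqrt{\iota m}$.*

*Proof.* Give each environment a revealed label with law $(a+b)\,d\lambda$. Given its label, its loss is $y$ or $z$. The probability of $y$ is $p=a/(a+b)$ under $\mu$, and $p'=(a-e)/(a+b)$ under $\nu$. The log likelihood ratio of the transcript is a sum over environments. Labels with $e=0$ or $y=z$ contribute nothing.

Fix an environment. Condition on the experiment's random seed, all labels, and the full observation streams of all other environments. The number $\tau$ of evaluations of this environment is then a bounded stopping time of its own stream. Either $\tau\equiv0$ or $\tau\ge1$. Let $P_y,P_z$ be the laws of the stopped stream. The environment's conditional contribution to the divergence of the $\nu$-transcript from the $\mu$-transcript is
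$$\mathrm{KL}\big(p'P_y+(1-p')P_z\,\big\|\,pP_y+(1-p)P_z\big)\le\frac{(p-p')^2}{p(1-p)}\int\frac{(dP_y-dP_z)^2}{dP_y+dP_z},$$
because $\mathrm{KL}\le\chi^2$. The prefactor equals $e^2/(ab)$.

The integral vanishes if $\tau\equiv0$, and it is always at most $\min\{2,2\,\mathrm{Hel}^2(P_y,P_z)\}$. Now $\mathrm{Hel}^2$ is at most the divergence in either direction, and for $\sigma>0$,
$$\mathrm{KL}(P_y\|P_z)=\mathbb E_y\tau\cdot(y-z)^2/(2\sigma^2).$$
Under either hypothesis, the contribution is therefore at most $\iota\min(\mathbb E_y\tau,\mathbb E_z\tau)\le\iota\,\mathbb E_\nu\tau$. Summing over environments gives divergence at most $\iota m$. Apply Pinsker's inequality. ∎

In applications, any mass that is not mentioned forms further components with $e=0$.

**Lemma 5.** *Let $\sigma>0$, $\mu=\sum_kw_kP_k$ and $\nu=\sum_kw_kQ_k$. Suppose that $P_k,Q_k$ are laws on a common finite set of diameter at most $D$, and that $\mathrm{Hel}^2(P_k,Q_k)\le h\le1/4$. Then $d_m(\mu,\nu)\le12D\sqrt{mh}/\sigma$.*

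*Proof.* Drop the index $k$, and assume $P\neq Q$. The overlap $O=P\wedge Q$ has mass $|O|\ge1-\sqrt h\ge1/2$. For each point $y$, set $a_y=P(y)-O(y)/2$ and $e_y=P(y)-O(y)$. Then
$$\sum_ye_y^2/a_y\le2\sum_y(P(y)-Q(y))_+^2/P(y)\le8h .$$
Divide the remaining part $O/2$ of $P$ into pieces, each proportional to $O$, with masses $b_y\propto e_y^2/a_y$. Then $e_y^2\le32h\,a_yb_y$.

Moving mass $e_y$ from each $y$ to its piece turns $P$ into $O/|O|$. Doing this for all $k$ at once is an exchange with $\iota=32hD^2/\sigma^2$. The same construction takes $\nu$ to the same law, and $2\sqrt{32}\le12$. ∎

## C Proof of Proposition 1

### C.1 Cost and coverage

Each bracket costs $O(n\Lambda^2)$, so the total is $O(n\Lambda^3)=O(m\log^{11}(m/\gamma))$.

Define all the averages $\bar Y_\ell$, including those that are never computed. Each violates $|\bar Y_\ell-Y|\le\delta_\ell/2$ with probability at most $2e^{-\Lambda/8192}$. Condition on there being no violation, an event of probability at least $1-\gamma/2$. This event is a product of events that involve only the noise. So the records $(U,L_0,\dots,L_R)$, with $Y=q(U)$, remain i.i.d., and $U$ remains uniform. Below, $P$ and $\mathbb E$ refer to their common law. We have
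$$Y-\delta_\ell\le L_\ell\le Y,\qquad0\le D_\ell\le\min\{(Y-t)_+,b_\ell\}.$$

Apply (1) in every bracket to the sets $\{Y>a\}$, $\{L_0>a\}$ and $\{L_\ell>a,\ L_\ell-L_{\ell-1}>b\}$, and to their complements. This class contains every set $\{D_\ell>y\}$ with $y\ge0$, and $\Pi$ is polynomial in $n$. The total failure probability is at most $\gamma/2$. We work on the remaining event.

The bounds for a set and its complement show that $\arcsin\sqrt{\hat P}$ and $\arcsin\sqrt P$ differ by at most $2\sqrt{\Lambda/N}$. An environment dropped with $L_i+\delta_i\le t$ has $Y\le t$, so its $D_\ell$ really is zero. Hence
$$\sum_\ell\int_0^{b_\ell}\!\Gamma_{-2\theta_\ell}(P(D_\ell>y))\,dy\le\hat\Psi^-(t)\le\mathbb E(L_R-t)_+\le\hat\Psi^+(t)\le\sum_\ell\int_0^{b_\ell}\!\Gamma_{2\theta_\ell}(P(D_\ell>y))\,dy.\tag2$$
Since $Y-\eta\le L_R\le Y$, it follows that $\mu\in\mathcal C$.

Suppose that $NS(t-\delta_i)\le n2^{-i}$. By (1), at most $2n2^{-i}+2\Lambda$ environments of bracket $N$ have $Y>t-\delta_i$. So none with $L_i+\delta_i>t$ is dropped after round $i$. Take the largest $N$ for which this holds for all $i<\ell$. With $\theta=\theta_0=2\sqrt{\Lambda/n}$, we get
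$$\theta_\ell^2\le2\theta^2\max\Big\{1,\ \max_{i<\ell}2^iS(t-\delta_i)\Big\}.\tag3$$

As a function of the angle, the clipped $\sin^2$ has the 2-Lipschitz derivative $k$ used in Lemma 3. Therefore, for $a\ge0$,
$$\Gamma_{-a}(p)\ge p-2a\sqrt p,\qquad\Gamma_a(p)\le p+2a\sqrt{p(1-p)}+a^2.\tag4$$
For either sign of $a$, the function $\psi_a(p)=\Gamma_a(p)-p$ is $2|a|$-Lipschitz in the angle. The function $\tilde S(y)=P(L_0>y)$ lies between $S(y+\delta_0)$ and $S(y)$, so
$$\int_t^1|\psi_a(\tilde S)-\psi_a(S)|\le2|a|\int_t^{t+\delta_0}\arcsin\sqrt S\le\pi|a|\int_t^{t+\delta_0}\sqrt S.\tag5$$

In the rest of the proof, $\vartheta\le C_1\Lambda^3\theta\le1/100$ by the choice of $C_2$.

### C.2 The lower law

Define
$$H_t(y)=\sup_{\delta>0}\sqrt{S(t-\delta)}\,\min(1,y/\delta).$$
We first build one perturbation that lowers $\Psi$ at all high thresholds simultaneously.

**Lemma 6.** *Let $n^{-1/2}\le\vartheta\le1/2$. There is a law $\nu$ on $[0,1]$ with*
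$$d_m(\mu,\nu)\le m\vartheta^2+C\vartheta\sqrt{m\Lambda^3},\qquad S_\nu(y)\le S(y+\sigma\vartheta)\quad(y\ge0).$$
*Moreover, if $t\ge0$, $S(t+\sigma\vartheta)\le1/2$ and $f=(q-t)_+$, then*
$$\Psi_\nu(t)\le\int_0^1\Big(f(u)-\frac{\vartheta\,[f(u)+\sigma H_t(f(u))]}{8\sqrt u}\Big)_+du.\tag6$$

*Proof.* Draw a rank $U$. If $U\le\vartheta^2$, set $Z=0$. Otherwise start from $Z=q(U)$ and perform the following stages, each with new randomness.

- For $v=2^{-R},2^{-R+1},\dots,1/2$ in turn, if $U\le v$ and $\sigma>0$, draw $V$ uniformly from $(v,2v)$. Set $\Delta=\sigma\vartheta\sqrt{v/U}$ and $J=\max\{\Delta,\ q(U)-q(V)\}$. With probability $\Delta/J$, reset $Z=q(U)-J$.
- Finally, if $U\le1/2$, draw $V$ uniformly from $(1/2,1)$. With probability $\vartheta/\sqrt U$, replace $Z$ by $\min\{Z,q(V)\}$.

Let $\nu$ be the law of $(Z-\sigma\vartheta)_+$. The lengths $J$ are nondecreasing along the stages, so $Z$ never increases. This gives the bound on $S_\nu$.

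*Distance.* We follow the law of $Z_+$. By Lemma 3, the initial change costs at most $m\vartheta^2$, and the final shift at most $\vartheta\sqrt m$.

At a stage $v>\vartheta^2$, the ranks in $(v,2v)$ have not yet moved. Apply Lemma 4, with $\lambda$ the law of $(U,Z,V)$ restricted to $\vartheta^2<U\le v$, and
$$a=1,\qquad b=\frac v{\Lambda U},\qquad e=\frac\Delta J,\qquad y=Z_+,\qquad z=q(V).$$
The weights $b$ total at most $v\log(n)/\Lambda\le v$, so the ranks in $(v,2v)$ can supply them. Both $y$ and $z$ lie in $[q(U)-J,q(U)]$. Thus
$$e^2(y-z)^2\le\Delta^2=\vartheta^2\Lambda\,\sigma^2ab .$$

This exchange sends the reset mass to $q(V)$. That is its correct destination unless $\Delta>q(U)-q(V)$, in which case $e=1$ and the destination is $(q(U)-\Delta)_+$. Moving this mass from its correct destination to $q(V)$ is a second exchange, with the same weights and the same bound. So the stage costs at most $2\vartheta\sqrt{\Lambda m}$.

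The last stage is an exchange with $a=1$, $b=1/(2\Lambda U)$ and $e=\vartheta U^{-1/2}\mathbf 1\{Z>q(V)\}$. It satisfies $2e^2\le4\vartheta^2\Lambda\,ab$. Summing over the stages proves the bound on $d_m$.

*Reduction.* Fix $u$ with $f=f(u)>0$, and let
$$\xi=f-\mathbb E[(Z-\sigma\vartheta-t)_+\mid U=u].$$
If $u\le\vartheta^2$ or $u>1/2$, then $\xi=f$. Otherwise, the last stage gives $\xi\ge\vartheta f/\sqrt u$, because there $q(V)\le t+\sigma\vartheta$. The shift gives $\xi\ge\min(f,\sigma\vartheta)$.

Let $\sigma>0$ and $\delta>0$. Put $p=S(t-\delta)>u$, and choose a power of two $v\in(p/4,p/2]$.

- If $u>v$, the shift gives $\xi\ge\min\{f,\frac12\sigma\vartheta\sqrt{p/u}\}$.
- If $u\le v$, stage $v$ is performed, and $q(u)-q(V)\le f+\delta$. Since $\Delta\ge\frac12\sigma\vartheta\sqrt{p/u}$,
$$\xi\ge\mathbb E\Big[\frac\Delta J\min(f,J)\Big]\ge\min\Big\{f,\Delta,\frac{\Delta f}{f+\delta}\Big\}\ge\min\Big\{f,\ \frac{\sigma\vartheta}4\sqrt{\frac pu}\min\Big(1,\frac f\delta\Big)\Big\}.$$

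Taking the supremum over $\delta$ gives $\xi\ge\min\{f,\sigma\vartheta H_t(f)/(4\sqrt u)\}$. Together with $\xi\ge\vartheta f/\sqrt u$, this proves (6). ∎

The positive part in (6) matters. A perturbation cannot remove more loss than there is, so the estimator's errors, summed over rounds, must obey the same cap. The next lemma provides it.

**Lemma 7.** *Let $f\ge0$ be bounded and nonincreasing on $(0,1)$. Let $h\ge0$ be continuous, with $h(0)=0$. Then*
$$\sup_g\int_0^1\Big(g-\frac{h(g)}{\sqrt u}\Big)du\ \ge\ \int_0^1\Big(f-\frac{2h(f)}{\sqrt u}\Big)_+du,$$
*where the supremum is over nonincreasing $g$ with $0\le g\le f$.*

*Proof.* Extend $f$ by zero beyond $1$. The averages $j\int_u^{u+1/j}f$ lie below $f$ and converge to it almost everywhere. By dominated convergence, we may assume that $f$ is continuous and $f(1)=0$.

The set $E=\{u\in(0,1]:f(u)\sqrt u\ge2h(f(u))\}$ is relatively closed and contains $1$. Its complement is a union of disjoint intervals $(a,v)$ with $v\in E$. Set $g=f$ on $E$, and $g=f(v)$ on each $(a,v)$. This $g$ is admissible. Each interval contributes a nonnegative amount, since
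$$\int_a^v\frac{h(f(v))}{\sqrt u}\,du\le\frac{2(v-a)h(f(v))}{\sqrt v}\le(v-a)f(v).$$
The contribution of $E$ is at least the right side of the claim. ∎

Take $\vartheta=C_1\Lambda\theta$ and $\nu$ from Lemma 6. Define $\nu^-$ by
$$S_{\nu^-}(y)=\Gamma_{-2\theta}\big(S_\nu(y+\eta)\big),\qquad y\ge0 .$$
Lemmas 3 and 6 give $\nu^-\in\mathcal B_m(\mu)$, since $m\vartheta^2\Lambda^3=4C_1^2m\Lambda^6/n$ is small. With $r=\eta+\sigma\vartheta$,
$$\Psi_{\nu^-}(t)\le\min\Big\{\Psi_\nu(t+\eta),\ \int_{t+r}^\infty\Gamma_{-2\theta}(S)\Big\}.\tag7$$
We show that $\hat\Psi^-(t)\ge\Psi_{\nu^-}(t)$ for each $t\in[0,1]$.

*Case 1: $S(t+r)\le1/2$.* Put $f=(q-t-\eta)_+$, so that $f(U)\le(L_R-t)_+$. Let $0\le g\le f$ be nonincreasing. The increments in $\ell$ of $\min\{(L_\ell-t)_+,g(U)\}$, starting from zero, lie in $[0,\min\{D_\ell,g(U)\}]$ and sum to $g(U)$. Substitute them for $D_\ell$ in (2), using the monotonicity of $\Gamma$, and apply (4):
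$$\hat\Psi^-(t)\ge\int_0^1g-4\sum_\ell\theta_\ell\int_0^{b_\ell}\sqrt{P(g(U)>y)}\,dy=\int_0^1\Big(g-\frac{h(g)}{\sqrt u}\Big)du,$$
where $h(y)=2\sum_\ell\theta_\ell\min(y,b_\ell)$.

For $i<\ell$ we have $b_\ell\le\delta_i$ and $t-\delta_i\ge t+\eta-2\delta_i$. Hence
$$2^{i/2}\sqrt{S(t-\delta_i)}\,\min(y,b_\ell)\le2\delta_0H_{t+\eta}(y).$$
By (3), $h(y)\le C\Lambda\theta\,[y+\sigma H_{t+\eta}(y)]$. For large $C_1$, Lemma 7 and (6) give $\hat\Psi^-(t)\ge\Psi_\nu(t+\eta)$.

*Case 2: $S(t+r)>1/2$.* By (3), $\theta_\ell b_\ell\le\sqrt2\,\theta\delta_0$ for $\ell\ge1$. Also $\mathbb E(L_R-t)_+\ge\Psi(t)-\eta$. So (2), (4) and (5) give
$$\hat\Psi^-(t)\ge\int_t^1\Gamma_{-2\theta}(S)-C\Lambda\theta\sigma .$$
The integrand is at least $1/4$ on $[t,t+r]$, and $r\ge C_1\Lambda\theta\sigma$. For large $C_1$, the right side is at least the second term in (7).

Thus $\nu^-$ lies below every member of $\mathcal C$.

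### C.3 The upper law

Now take $\vartheta=C_1\Lambda^3\theta$. Fix $t$ with $t+\eta\in[0,3/4]$. For $0\le i<R$, put
$$A=\int_t^1\sqrt{S(1-S)},\qquad p_i=S(t-\delta_i),\qquad B_i=\frac{\sqrt{p_i}}{\delta_i}\int_t^{t+\delta_i}\sqrt S\ \le p_i .$$
If $\sigma=0$, all terms indexed by $i$ are omitted. Since $\sqrt S\le\sqrt{S(1-S)}+S$, we have $\int_t^{t+\delta_0}\sqrt S\le A+\delta_0B_0$. Combining (2)–(5) with $P(D_\ell>y)\le S(t+y)$ gives
$$\hat\Psi^+(t)-\Psi(t)\le C\Lambda\max_i\Big\{\theta A+\theta^2,\ \ \theta\sigma B_i,\ \ \theta^2\sigma^2p_i/\delta_i\Big\}.\tag8$$

*Construction.* If $\sigma=0$, let $\nu'=\mu$. Otherwise, let $\nu'$ be the average of the following $2R$ laws, each obtained from $\mu$ by moving mass upward.

- *First kind, one for each $i<R$.* If $\delta_i>\sigma\vartheta$, raise each loss by $2\delta_i$ with probability $e=\frac12(\sigma\vartheta/\delta_i)^2$. Otherwise do nothing.
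- *Second kind, one for each $v\in\{2^{-1},\dots,2^{-R}\}$.* For $u\in(1/n,v)$ and $V$ uniform on $(v,2v)$, move mass $e\,du$ from $q(V)$ to $q(u)$, where
$$e=\frac\Delta{\max\{\sigma\vartheta,\ q(u)-q(V)\}},\qquad\Delta=\frac{\sigma\vartheta}{2\Lambda}\sqrt{\frac vu}.$$

Undoing all these moves is a single exchange with $\iota=4\vartheta^2$. For the first kind, take $a=e$ and $b=1-e\ge1/2$. For the second kind, take $a=1+e$ and $b=v/(\Lambda u)-e\ge v/(2\Lambda u)$. The weights $v/(\Lambda u)$ integrate to at most $v$, so the ranks in $(v,2v)$ can supply them.

Shift $\nu'$ upward by $\eta+2\sigma\vartheta$ to obtain $\nu''$. Since $\mu$ is supported on $[0,1/2]$, the law $\nu''$ is supported on $[0,5/8]$. Define $\nu^+$ by $S_{\nu^+}=\Gamma_\vartheta(S_{\nu''})$ on $[0,1)$. Lemmas 3 and 4 give
$$d_m(\mu,\nu^+)\le C\vartheta\sqrt{m\Lambda}=2CC_1\sqrt{m\Lambda^8/n}\le1/4 .$$

*Gain.* Let $\Xi=\Psi_{\nu^+}(t+\eta)-\Psi(t)$. Every step of the construction moves mass upward, so
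$$\Xi\ge\max\Big\{\Psi_{\nu'}(t)-\Psi(t),\ \ \sigma\vartheta S(t-\sigma\vartheta),\ \ \int_t^{1-\eta}\psi_\vartheta(S)\Big\}.\tag9$$

For $p=\sin^2\omega$ with $\omega\le\pi/2-\vartheta$, concavity of the sine gives
$$\psi_\vartheta(p)=\sin\vartheta\,\sin(2\omega+\vartheta)\ge\sin\vartheta\sqrt{p(1-p)} .$$
For larger $\omega$, we have $\sqrt{p(1-p)}\le\vartheta$. So the integral in (9) is at least $(A-\vartheta)\sin\vartheta$. It is also at least $\frac15\sin^2\vartheta$, because $S=0$ on $[3/4,1-\eta]$. Thus $\Xi\ge c(\vartheta A+\vartheta^2)$, which dominates the first term of (8).

Now fix $i$ with $p_i>0$.

*Case 1: $S(t-\sigma\vartheta)>p_i/4$.* Then $\Xi\ge\sigma\vartheta p_i/4$. This dominates the other two terms of (8), since $B_i\le p_i$ and $\theta\sigma/\delta_i\le64\sqrt\Lambda$.

*Case 2: $S(t-\sigma\vartheta)\le p_i/4$.* Then $\delta_i>\sigma\vartheta$. Raising a loss above $t-\delta_i$ by $2\delta_i$ increases its excess over $t$ by at least $\delta_i$. So the $i$th law of the first kind gives
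$$\Xi\ge\frac{\sigma^2\vartheta^2p_i}{4R\delta_i},$$
which dominates the third term of (8).

For the second term, write $f=(q-t)_+$ and
$$B_i=\sqrt{p_i}\int_0^{S(t)}\frac{\min\{1,f(u)/\delta_i\}}{2\sqrt u}\,du .$$
Ranks $u\le1/n$ contribute at most $\theta$. Choose a power of two $v\in(p_i/4,p_i/2]$. Every other rank in the integral lies in $(1/n,v)$, and $t-\delta_i<q(V)\le t-\sigma\vartheta$ for $V\in(v,2v)$. At such a rank, the law of the second kind gains
$$e\,f(u)\ge\frac{\Delta f(u)}{f(u)+\delta_i}\ge\frac{\sigma\vartheta}{8\Lambda}\sqrt{\frac{p_i}u}\,\min\{1,f(u)/\delta_i\}.$$
Hence $\Xi\ge\sigma\vartheta(B_i-\theta)/(8\Lambda^2)$, and so
$$\Lambda\theta\sigma B_i\le8\Xi/C_1+\Lambda\theta^2 .$$
Since $\Xi\ge c\vartheta^2$, the second term is dominated too.

For large $C_1$, we conclude that $\hat\Psi^+(t-\eta)\le\Psi_{\nu^+}(t)$ on $[0,3/4]$. On $[3/4,1]$, the function $\Psi_{\nu^+}$ is linear and vanishes at $1$. Every $\Psi_\nu$ is convex and vanishes at $1$, so for $\nu\in\mathcal C$ the inequality $\Psi_\nu\le\Psi_{\nu^+}$ extends to $[0,1]$. This completes the proof of Proposition 1. ∎

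## D Proof of Proposition 2

There are at most $2/\delta_\ell$ bins after round $\ell$, and $(\delta_\ell/\eta)^2=n2^{-\ell}$. Each round therefore costs $O(\Lambda^4n/\eta)$, which gives the stated total.

For the analysis, round every true loss down to the grid $\eta\mathbb Z$. By a union bound, with probability at least $1-\gamma$ both of the following hold:

- every average in round $\ell$ is within $\delta_\ell/2$ of its true loss;
- the bound in (1) holds for the class of single grid points, in the initial draw and in every resampled bin.

In particular, $N$ draws from a law on $j$ grid points have squared Hellinger error at most $j\Lambda/N$. We follow the weighted law of the rounded losses.

*Rounding.* Rounding $\mu$ costs at most $\eta\sqrt m/\sigma\le1/128$ in $d_m$, by Lemma 3(a).

*Initial draw.* Its squared Hellinger error is at most $2/(\Lambda^2m)$. It costs at most $\sqrt2/\Lambda$, by Lemma 3(b).

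*Resampling.* After round $\ell$, the rounded losses in a bin span at most $3\delta_\ell$ and occupy at most $4\delta_\ell/\eta$ grid points. Resampling preserves each bin's weight. It changes the bin's conditional law by $\mathrm{Hel}^2\le4\eta^2/(\Lambda\delta_\ell)^2\le1/4$. By Lemma 5, the round costs at most $72\eta\sqrt m/(\sigma\Lambda)\le1/\Lambda$.

*Output.* The final averages are within $2\eta$ of the rounded losses, which costs at most $1/64$.

For large $C_0$, the sum gives $d_m(\mu,\hat\mu)\le1/8$. The triangle inequality yields $\mathcal C\subseteq\mathcal B_m(\mu)$. ∎

## E Proof of Theorems 1 and 2

With probability at least $1-\gamma$, the relevant proposition holds for all pairs $(x,m)$. Every $\mathcal C(x,m)$ then contains $\mu_x$, so a named decision is the unique minimizer.

Under the hypotheses of either theorem, each value of $\rho$ on $\mathcal C(x,m)$ lies between two of its values on $\mathcal B_m(\mu_x)$. Take $m_x$ from Lemma 2 and put $M=\sum_xm_x$. Then $|\mathcal X|\le M\le20T^*$.

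Suppose that $x\ne x^*$ and $m(x)\ge m_x$. All values of $\rho$ on $\mathcal C(x,m(x))$ then exceed $\rho(\mu_{x^*})$, which is a value on $\mathcal C(x^*,m(x^*))$. So Step 1, with its tie rule, does not select $x$. Hence $m(x)<2m_x$ throughout Step 1.

Once $B\ge4M$, Step 1 ends with $m(x^*)>2M$ and $\sum_xm(x)\le2B$. Therefore $\hat x=x^*$. By Lemma 2, every other $x$ is beaten as soon as $m(x)\ge m_x$. So Step 3 names $x^*$ with $\sum_xm(x)\le2B+2M\le4B$.

The procedure thus stops with $B<8M$, and $\sum_xm(x)\le8B$ in every pass. Summing the costs in Propositions 1 and 2 over the doublings gives both bounds. For Theorem 2, use $\sum_xm(x)^{3/2}\le(\sum_xm(x))^{3/2}$. ∎

## F Proof of Theorem 3

Fix $\kappa\in(0,0.1]$ with $(1+\kappa)/(1-\kappa)\le G$.

By the Gilbert–Varshamov bound, for large $K$ there is a binary linear code of length $K$, minimum distance greater than $K/100$, and codimension at most $0.09K$. Its dual gives a set $\mathcal Z\subset\{\pm1\}^K$ with $|\mathcal Z|\le e^{K/16}$. Any $\lfloor K/100\rfloor$ coordinates of a uniform element of $\mathcal Z$ are independent and uniform.

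*The objective.* Divide $[1/8,3/8]$ into $2K$ equal cells with centers $y_k$, and put $\varepsilon=1/(32K)$. Extend each sign vector by $z_{K+k}=-z_k$. Let $\nu_z$ be uniform on the $2K$ points $y_k+\varepsilon z_k$.

For $s\in\mathcal Z$, let $\varphi_s$ be continuous, with slope $1+\kappa s_k$ on cell $k$ and slope $1$ elsewhere. Normalize it by $\sum_k\varphi_s(y_k)=0$. Define
$$\rho(\nu)=\max_{s\in\mathcal Z}r_s(\nu),\qquad\text{where}\quad\mathbb E_\nu\,\varphi_s(Y-r_s(\nu))=0 .$$
Every translate of $\varphi_s$ lies in $\mathcal U_G$. So $\rho$ is $G$-averse, and it is translation-equivariant by construction.

For $|r|\le\varepsilon$, the points $y_k+\varepsilon z_k-r$ stay in their cells. With $\langle s,z\rangle=\sum_{k\le K}s_kz_k$, this gives
$$\mathbb E_{\nu_z}\varphi_s(Y-r)=\kappa\varepsilon\langle s,z\rangle/K-r.\tag{10}$$
Thus $\rho(\nu_z)=\kappa\varepsilon$ for $z\in\mathcal Z$. For $z$ uniform on $\{\pm1\}^K$, Hoeffding's inequality gives $\rho(\nu_z)\le\kappa\varepsilon/2$ with probability at least $1-|\mathcal Z|e^{-K/8}=1-o(1)$.

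Choose $y^\circ$ with $\rho(\mathsf d_{y^\circ})=3\kappa\varepsilon/4$. The zeros of all $\varphi_s$ lie in $[1/8,3/8]$, so $y^\circ\in[0,1/2]$. Our family consists of the pairs $(\mathsf d_{y^\circ},\nu_s)$ with $s\in\mathcal Z$. In each pair, decision 1 is the unique minimizer.

*The tailored procedure.* For a 2-Lipschitz $\varphi$, the standard multilevel estimator of $\mathbb E\varphi(Y)$ works as follows. Let $N$ be a power of two, and let $\bar Y^{(j)}$ be the average of an environment's first $j$ evaluations. Average $\varphi(\bar Y^{(1)})$ over $N$ environments. For each $1\le\ell\le\log_2N$, add the average of $\varphi(\bar Y^{(2^\ell)})-\varphi(\bar Y^{(2^{\ell-1})})$ over $N2^{-\ell}$ new environments.

For every law on $[0,1]$, each level has variance $O(1/N)$, and the bias is $O(N^{-1/2})$. So $O(K^2\log^2K)$ evaluations give error at most $\kappa\varepsilon/100$ with probability at least $0.95$.

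Given $s$, put $r^\circ=7\kappa\varepsilon/8$. Estimate $\mathbb E_{\mu_1}(Y-y^\circ)_+$ and $\mathbb E_{\mu_2}\varphi_s(Y-r^\circ)$. Name decision 1 if the first estimate is at most $\kappa\varepsilon/100$ and the second exceeds $\kappa\varepsilon/16$. Otherwise name nothing. By (10), this succeeds with probability at least $0.9$ on the pair indexed by $s$.

For arbitrary laws, suppose that both estimates are accurate and decision 1 is named. Then $\rho(\mu_2)>r^\circ$. Also, for every $s'\in\mathcal Z$,
$$\mathbb E_{\mu_1}\varphi_{s'}(Y-r^\circ)\le\varphi_{s'}\big(y^\circ-\tfrac34\kappa\varepsilon\big)-0.9\,\frac{\kappa\varepsilon}8+1.1\,\frac{\kappa\varepsilon}{50}<0,$$
so $\rho(\mu_1)<r^\circ$. The procedure is therefore $0.1$-correct, which proves property 1.

*The lower bound.* Run any $0.1$-correct procedure in the reservoir model for $(\mathsf d_{y^\circ},\nu_z)$. Assign a uniform cell to each new environment of decision 2. After centering and a change of sign, all evaluations in cells $k$ and $K+k$ can be read from one i.i.d. $N(\varepsilon z_k,\sigma^2)$ stream.

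Let $j=\lfloor(\sigma/(1000\varepsilon))^2\rfloor$. Independently for each $k$, generate in advance the streams for both values of $z_k$. Couple them so that their first $j$ entries agree with probability at least $1-\varepsilon\sqrt j/\sigma\ge0.999$. The simulation needs $z_k$ only if this coupling fails, or if more than $j$ entries of stream $k$ are used.

With at most $jK/200$ evaluations, it therefore reads at most $K/100$ coordinates of $z$, except with probability $o(1)$ uniformly in $z$. An adaptive reader of that many coordinates has the same output law whether $z$ is uniform on $\mathcal Z$ or on $\{\pm1\}^K$.

For $z$ uniform on $\{\pm1\}^K$, decision 2 is optimal with probability $1-o(1)$. So decision 1 is named with probability at most $0.1+o(1)$. Within this budget, the same bound holds for $z$ uniform on $\mathcal Z$, and hence for some $z\in\mathcal Z$. For large $K$, Lemma 1 gives an $F$ with these laws on which the probability is at most $0.2$. Since $jK/200\ge cK^3$, property 2 follows. ∎
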